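# Large spin glass susceptibility without an eigenvalue at the pole

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paramagnetic phase $\beta<1$ of the zero-field Gaussian Sherrington–Kirkpatrick model, the TAP approach writes the spin glass susceptibility $\chi$ as a linear statistic of the coupling matrix, with a double pole at $a=\beta+1/\beta$. We ask how often the true Ising susceptibility exceeds an atypical level $x$ while all eigenvalues stay below a fixed $\lambda>2$. The answer changes across an explicit curve $\lambda_*(\beta)$, which coincides with the pole if and only if $\beta\le1/\sqrt3$. For $\lambda>\lambda_*$, a susceptibility of order $N$ has probability at least $e^{-KN}$. For $2<\lambda<\lambda_*$, the probability is $\exp[-\Theta(N^{3/2}\sqrt x)]$, uniformly for $x$ between any fixed level above the typical value and a small multiple of $N$. If the eigenvalues are those of the zero-diagonal matrix rather than of its GOE completion, the lower bound in this estimate is proved for $\lambda>1/\beta$. The speed $N^{3/2}$ is realized by a ferromagnetic droplet of order $\sqrt N$ spins. The linear statistic misses this effect, since it concentrates at speed $N^2$ for every $\lambda<a$.

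## I. INTRODUCTION

Random matrices enter the theory of mean-field spin glasses through the stability of the paramagnet. In the Sherrington–Kirkpatrick (SK) model [2], the Hessian of the Thouless–Anderson–Palmer (TAP) free energy [3,4] at zero magnetization is proportional to $a-X$. Here $X$ is the coupling matrix and $a=\beta+1/\beta$. It is therefore natural to locate the ordering temperature of a finite sample by its largest eigenvalue [5]. Akemann, Villamaina and Vivo [1] carried this picture into the large deviation regime. They wrote the spin glass susceptibility as a multiple of $\sum_i(a-\lambda_i)^{-2}$ and studied the resulting Coulomb gas, whose potential has a pole at $a$.

For typical samples this formula is now a theorem. After work of Talagrand [6], El Alaoui and Gaitonde [7] proved a TAP equation for the correlation matrix in mean square. Brennecke, Schertzer, Xu and Yau [8] proved that this matrix approaches the resolvent in probability. The recent spectral gap and sampling theorems for $\beta<1$ [9,10] also concern typical samples. Large deviations have been studied for free energies and ground state energies, see e.g. [11,12]. To our knowledge, none of these works addresses the following question.

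*Can a rare sample have a large susceptibility although its spectrum stays away from the pole, and at what cost?*

The purpose of this paper is to answer it for the Ising model itself, with no TAP approximation. There are two mechanisms.

1. A mode with entries of equal modulus can order through a first-order transition before its eigenvalue reaches $a$. This costs $e^{-O(N)}$, and it is possible exactly when $\beta>1/\sqrt3$.
2. A set of $k$ spins can almost decouple from the others and order on its own, in the manner of a Griffiths region [13]. This costs $e^{-O(kN)}$ and makes $\chi$ at least of order $k^2/N$.

The main work is to prove that, when the first mechanism is excluded, nothing is cheaper in order of magnitude than the second. A droplet of $\sqrt N$ spins changes the logarithm of the partition function only by an amount of order $\sqrt N$. We therefore need TAP bounds with an additive error $o(\sqrt N)$, whereas the bounds of [14,15] have errors $o(N)$.

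Our tools have the following origins. The use of many nearly orthogonal replicas is due to Subag and to Chen, Panchenko and Subag [14]. We let their number grow like $\sqrt N$. Recentering around a magnetization is as in [14,15]. The use of a log-concave Hubbard–Stratonovich field comes from Bauerschmidt and Bodineau [16], and a TAP surrogate for the law of that field appears in [17].

The plan is as follows. Section II sets up the problem and states the result. Section III proves the upper bound, and Section IV constructs the rare samples. Section V concludes. Three auxiliary estimates are proved in the Appendices.

## II. APPLICATION TO SPIN GLASSES AND MAIN RESULT

### A. General setting

Fix $0<\beta<1$. Let $X$ be a symmetric $N\times N$ matrix with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Adding independent $\mathcal N(0,2/N)$ diagonal entries gives a GOE matrix $W$. The Gibbs measure on $\{-1,1\}^N$ is proportional to $\exp(\frac\beta2\sigma\cdot X\sigma)$, and it is unchanged if $W$ replaces $X$. Set

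$$C_{ij}=\langle\sigma_i\sigma_j\rangle,\qquad \chi=\frac1N\operatorname{Tr}C^2,\qquad \chi_{\rm TAP}=\frac1{\beta^2N}\sum_i\frac1{(a-\lambda_i)^2}. \tag{1}$$

Here $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of either $X$ or $W$, and we treat both choices. The normalization in [1] differs by a factor $\beta^2$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms, and $A:B=\operatorname{Tr}AB$. The abbreviation w.h.p. means with probability tending to one. Positive constants $c,K$ do not depend on $N$ and may change from line to line.

We quote one result on the SK model. Theorem 1.1 of [8] states that $\|C-(1+\beta^2-\beta X)^{-1}\|\to0$ in probability for $\beta<1$. Hence

$$\|C\|\le K\ \text{ w.h.p.},\qquad \chi\to\chi_0:=\frac1{1-\beta^2}\ \text{ in probability}. \tag{2}$$

### B. The threshold curve

Let $\iota(y)=\frac{1+y}2\ln(1+y)+\frac{1-y}2\ln(1-y)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}$. For a symmetric matrix $J$ and $m\in[-1,1]^N$, the TAP functional, normalized to vanish at $m=0$, is

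$$T_J(m)=\frac12m\cdot Jm-\sum_i\iota(m_i)-\frac{\beta^2N}4(2q-q^2),\qquad q=\frac{|m|^2}N. \tag{3}$$

Define

$$\lambda_*(\beta)=\inf_{0<q\le1}\left[\frac{2\iota(\sqrt q)}{\beta q}+\beta\Big(1-\frac q2\Big)\right]. \tag{4}$$

The function $q\mapsto\iota(\sqrt q)$ is convex, so $\sum_i\iota(m_i)\ge N\iota(\sqrt q)$. Therefore

$$\lambda_{\max}(J)\le\beta\lambda\quad\Longrightarrow\quad T_J(m)\le-\frac\beta2(\lambda_*-\lambda)|m|^2\ \text{ for all }m. \tag{5}$$

The bracket in (4) equals

$$a+\frac{1-3\beta^2}{6\beta}\,q+\frac1\beta\sum_{j\ge3}\frac{q^{j-1}}{j(2j-1)}.$$

Thus $\lambda_*=a$ for $\beta\le1/\sqrt3$, and $\lambda_*<a$ for $\beta>1/\sqrt3$. In all cases $\lambda_*\ge1/\beta+\beta/2$. The curve is continuous and strictly decreasing, and $\lambda_*(1)\le2\ln2+\frac12<2$. It therefore crosses the edge of the semicircle at a unique $\beta_2<1$. Numerically, $\beta_2\approx0.78$.

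### C. Main result

**Theorem.** *Let $0<\beta<1$, $\lambda>2$ and $\varepsilon>0$, and put $\mathcal P_N(x)=\mathbb P(\chi\ge x,\ \lambda_1\le\lambda)$. There are $c,K>0$ such that the following hold for all large $N$ and all $x\in[\chi_0+\varepsilon,\,cN]$.*

*(a) If $\lambda>\lambda_*(\beta)$, then $\mathcal P_N(x)\ge e^{-KN}$.*

*(b) If $\lambda<\lambda_*(\beta)$, then $\mathcal P_N(x)\le\exp(-cN^{3/2}\sqrt x)$. In this case also $\mathbb P(\chi\le\chi_0-\varepsilon,\ \lambda_1\le\lambda)\le\exp(-cN^{3/2})$.*

*(c) $\mathcal P_N(x)\ge\exp(-KN^{3/2}\sqrt x)$. If $\lambda_1$ refers to $X$ rather than $W$, we assume here that $\lambda>1/\beta$.*

The extra assumption in (c) is automatic for $\beta\ge1/2$. It also holds at every $\beta$ when $\lambda$ is close to $\lambda_*$.

How does this compare with the linear statistic? On $\{\lambda_1\le\lambda\}$ with $\lambda<a$, the variable $\chi_{\rm TAP}$ is the normalized trace of a bounded Lipschitz function of the matrix. By Gaussian concentration, a fixed deviation from $\chi_0$ then has probability at most $e^{-cN^2}$. Combining this with the Theorem gives the following.

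**Corollary.** *Let $0<\beta<1$, $2<\lambda<a$ and $\varepsilon>0$, and put $\mathcal Q_N=\mathbb P(|\chi-\chi_{\rm TAP}|\ge\varepsilon,\ \lambda_1\le\lambda)$. If $\lambda>\lambda_*$, then $\mathcal Q_N\ge e^{-KN}$ for large $N$. If $\lambda<\lambda_*$, then $\mathcal Q_N=\exp[-\Theta(N^{3/2})]$, where the lower bound carries the proviso in (c). In particular, $\mathcal Q_N$ is superexponentially small for every $\lambda\in(2,a)$ if and only if $\beta\le1/\sqrt3$.*

For $\beta<\beta_2$ the speed in (a) is exact. Indeed, apply (b) at some $\lambda'\in(2,\lambda_*)$ and use $\mathbb P(\lambda_1>\lambda')\le e^{-cN}$. For $\beta\le1/\sqrt3$, parts (a) and (b) also show that a sample conditioned on $\chi\ge\chi_0+\varepsilon$ has $\lambda_1\ge a-o(1)$ w.h.p.

## III. TAP BOUNDS WITH SQUARE-ROOT PRECISION

We first obtain a TAP upper bound for every sub-Gaussian measure on the cube. We then bound the response of a typical sample to an arbitrary change of its couplings. Gaussian concentration turns this into part (b).

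In probabilistic statements $J=\beta W$. Equivalently, $J=\beta\sqrt{2/N}\,g$, where $g$ is standard Gaussian in the space of symmetric matrices with the Frobenius norm. Let $u$ be the uniform measure on the cube and $H(\cdot|\cdot)$ the relative entropy. For any symmetric $J$, put

$$F(J,h)=\ln\int e^{\frac12\sigma\cdot J\sigma+h\cdot\sigma}du-\frac{\beta^2N}4 .$$

Let $\mu_{J,h}$ be the corresponding Gibbs measure. We omit $h$ when it is zero. The function $F(J)$ is convex, with gradient $\frac12C(J)$. For a probability measure $\rho$ on the cube, put

$$\mathcal F_J(\rho)=\frac12\int\sigma\cdot J\sigma\,d\rho-H(\rho|u)-\frac{\beta^2N}4=F(J)-H(\rho|\mu_J). \tag{6}$$

### A. Recentering and sub-Gaussian measures

For $m\in(-1,1)^N$, let $\pi_m$ be the product measure with mean $m$. Write

$$\tau=\sigma-m,\qquad V_m(\sigma)=\frac12\tau\cdot J\tau-\frac{\beta^2}{4N}|\tau|^4 .$$

We have $|\tau|^2=N(1-q)-2m\cdot\tau$ and $\nabla T_J(m)=Jm-\operatorname{artanh}m-\beta^2(1-q)m$. Expanding gives the exact identity

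$$\frac12\sigma\cdot J\sigma-\frac{\beta^2N}4+\ln\frac{u(\sigma)}{\pi_m(\sigma)}=T_J(m)+\nabla T_J(m)\cdot\tau+V_m(\sigma)+\frac{\beta^2}N(m\cdot\tau)^2. \tag{7}$$

A measure $\rho$ with mean $m$ is called *$L$-sub-Gaussian* if $\int e^{y\cdot(\sigma-m)}d\rho\le e^{L|y|^2/2}$ for all $y\in\mathbb R^N$. Its covariance is then at most $LI$. Every $\pi_m$ is $1$-sub-Gaussian, by Hoeffding's lemma. If $\tau$ is a centered $1$-sub-Gaussian vector, averaging over $y\sim\mathcal N(0,B)$ gives

$$\mathbb E\,e^{\frac12\tau\cdot B\tau}\le\det(I-B)^{-1/2},\qquad 0\preceq B\prec I. \tag{8}$$

**Lemma 1.** *For any symmetric $J$, any $h,m^0\in\mathbb R^N$ and any $L>0$, there is an $L$-sub-Gaussian measure $\rho$, with mean $m$, such that*

$$F(J,h)\le\mathcal F_J(\rho)+h\cdot m+\frac{|m-m^0|^2}{2L}.$$

*Proof.* Let $k$ maximize $F(J,h+k)-k\cdot m^0-\frac L2|k|^2$, and take $\rho=\mu_{J,h+k}$. Stationarity gives $m-m^0=Lk$. Comparing $k$ with $k+y$ shows that $\rho$ is $L$-sub-Gaussian. Comparing $k$ with $0$ gives the inequality, because $F(J,h+k)=\mathcal F_J(\rho)+(h+k)\cdot m$. ∎

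### B. Many replicas

In this subsection $K$ depends only on $\beta$. Fix $M\ge M_0$, where $M_0=M_0(\beta)$ is large, and set

$$n=\lceil M\sqrt N\rceil,\qquad\delta=M^{-2},\qquad s=M^{-3}N^{-1/4}.$$

Then $M^{-5}\le ns^2\le2M^{-5}$. For replicas $\sigma^1,\dots,\sigma^n$, let $\Gamma$ be the Gram matrix $\Gamma_{\ell\ell'}=\tau^\ell\cdot\tau^{\ell'}/N$, where $\tau^\ell=\sigma^\ell-m$. Define the event $\mathcal G_m=\{\|\Gamma-(1-q)I\|\le\delta\}$ and the truncated partition function

$$Y_m=\int_{\mathcal G_m}\exp\Big(\sum_{\ell\le n}V_m(\sigma^\ell)\Big)d\pi_m^{\otimes n}.$$

The natural bound on $\mathbb EY_m$ is $e^{Kn^2}$, which is too large for an error $o(\sqrt N)$. We cancel this factor with a linear statistic. Put $v=-\frac12\ln(1-\beta^2)$. Appendix B provides $f\in C_c^\infty(\mathbb R)$ with the following properties. If $\Phi(A)=\operatorname{Tr}f(A)-\mathbb E\operatorname{Tr}f(J)$, then $\Phi(J)$ has bounded variance, and for every orthogonal projection $\Pi$ of rank $n$,

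$$\ln\mathbb E\,e^{-n\Phi(J+\beta^2\Pi)}\le-\tfrac12vn^2+o(n^2). \tag{9}$$

The left side does not depend on $\Pi$, by orthogonal invariance.

**Lemma 2.** *For large $N$ and all $m\in(-1,1)^N$,*

$$\mathbb EY_m\le e^{Kn^2},\qquad\mathbb E\big[Y_me^{-n\Phi(J)}\big]\le e^{Kn^2(\delta+q)}.$$

*Proof.* Fix the replicas and put $\Sigma=\frac{\beta^2}N\sum_\ell\tau^\ell(\tau^\ell)^{\mathsf T}$. For any $\psi\ge0$, completing the square gives

$$\mathbb E\Big[e^{\sum_\ell V_m(\sigma^\ell)}\psi(J)\Big]=\exp\Big(\frac{\beta^2N}2\sum_{\ell<\ell'}\Gamma_{\ell\ell'}^2\Big)\,\mathbb E\,\psi(J+\Sigma).$$

On $\mathcal G_m$, every principal submatrix of $\Gamma$ has norm at most $1+\delta$. Integrate the replicas one at a time, starting from the last. For replica $j+1$, use (8) with $B=\frac{\beta^2}N\sum_{\ell\le j}\tau^\ell(\tau^\ell)^{\mathsf T}$, which has rank at most $j$ and norm at most $\beta^2(1+\delta)<1$. This gives

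$$\int_{\mathcal G_m}\exp\Big(\frac{\beta^2N}2\sum_{\ell<\ell'}\Gamma_{\ell\ell'}^2\Big)d\pi_m^{\otimes n}\le\big(1-\beta^2(1+\delta)\big)^{-n^2/4}\le e^{\frac12vn^2+K\delta n^2}.$$

Taking $\psi=1$ proves the first bound.

For the second, let $\Pi$ project onto an $n$-dimensional space containing all $\tau^\ell$. On that space $\Sigma$ has the eigenvalues of $\beta^2\Gamma$. Hence $\|\Sigma-\beta^2\Pi\|_1\le n(\delta+q)$ on $\mathcal G_m$, and

$$\Phi(J+\Sigma)\ge\Phi(J+\beta^2\Pi)-\|f'\|_\infty\,n(\delta+q).$$

Now take $\psi=e^{-n\Phi}$ and use (9). The two terms $\pm\frac12vn^2$ cancel. ∎

We discretize the magnetization on the grid

$$\mathcal M=\{\sin(js):j\in\mathbb Z,\ |js|\le\pi/2-s\}^N .$$

For $m\in[-1,1]^N$, let $m'\in\mathcal M$ be obtained by rounding each coordinate towards zero. Then $|m'|\le|m|$ and $|m_i-m_i'|\le2s\sqrt{1-m_i'^2}$. Bounding relative entropy by the chi-square divergence in each coordinate, we get

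$$|m-m'|^2\le4s^2N,\qquad H(\pi_m|\pi_{m'})\le4s^2N=4M^{-6}\sqrt N. \tag{10}$$

**Lemma 3.** *Let $N$ be large, depending on $\beta,L,M$. If $\|J\|\le3$ and $\rho$ is $L$-sub-Gaussian with mean $m$, then*

$$\mathcal F_J(\rho)\le T_J(m)+\frac1n\ln Y_{m'}+\frac{\sqrt N}M.$$

*Proof.* Sample the replicas from $\rho$. By Appendix A, their Gram matrix centered at $m$ is within $\delta/2$ of $(1-q)I$ with probability at least $1-e^{-cN}$. Moving the center to $m'$ changes the matrix with columns $\tau^\ell/\sqrt N$ by at most $2s\sqrt n\le3M^{-5/2}$ in operator norm. It changes $q$ by $o(1)$. Since $M$ is large, $\rho^{\otimes n}(\mathcal G_{m'})\ge1-e^{-cN}$.

Let $\bar\rho$ be $\rho^{\otimes n}$ conditioned on $\mathcal G_{m'}$. The Gibbs variational principle and the chain rule for entropy give

$$\ln Y_{m'}\ge\int\sum_\ell V_{m'}(\sigma^\ell)\,d\bar\rho-H(\bar\rho|\pi_{m'}^{\otimes n}),\qquad H(\bar\rho|\pi_{m'}^{\otimes n})\le\frac{nH(\rho|\pi_{m'})+\ln2}{\rho^{\otimes n}(\mathcal G_{m'})}.$$

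Here $|V_{m'}|\le10N$ and $H(\rho|\pi_{m'})=H(\rho|\pi_m)+H(\pi_m|\pi_{m'})\le N$. The conditioning is therefore negligible, and

$$\int V_{m'}\,d\rho-H(\rho|\pi_{m'})\le\frac1n\ln Y_{m'}+1.$$

Now integrate (7), centered at $m'$, against $\rho$. Its last term contributes at most $L+|m-m'|^2$. The polynomial part of $T_J$ has bounded Hessian, so its first two terms contribute

$$T_J(m')+\nabla T_J(m')\cdot(m-m')\le T_J(m)+H(\pi_m|\pi_{m'})+K|m-m'|^2.$$

By (10), the errors add up to at most $KM^{-6}\sqrt N+L+1\le\sqrt N/M$. ∎

**Proposition 4.** *Fix $L>0$ and $0<\theta<1$. W.h.p., every $L$-sub-Gaussian $\rho$, with mean $m$, satisfies*

$$\mathcal F_J(\rho)\le T_J(m)+\theta\big(|m|^2+\sqrt N\big).$$

*Proof.* For large $N$ we have $Kn^2|m'|^2/N\le\theta n|m'|^2/2$. Also $\delta n^2\le2N$, and $|\sin t|\ge2|t|/\pi$ for $|t|\le\pi/2$. Lemma 2 therefore gives

$$\mathbb E\sum_{m'\in\mathcal M}Y_{m'}e^{-n\Phi(J)-\theta n|m'|^2}\le e^{KN}\Big(\sum_{j\in\mathbb Z}e^{-2\theta ns^2j^2/\pi^2}\Big)^N\le e^{KN\ln(M/\theta)}.$$

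By Markov's inequality, w.h.p. all $m'\in\mathcal M$ satisfy

$$\frac1n\ln Y_{m'}\le\Phi(J)+\theta|m'|^2+\frac{K\ln(M/\theta)}M\sqrt N.$$

Moreover $\Phi(J)\le N^{1/4}$ and $\|J\|\le3$ w.h.p. Choose $M$ large and apply Lemma 3. ∎

### C. Perturbations of small operator norm

Denote the nonlinear part of the response to a perturbation $\Delta$ by

$$\mathcal R_J(\Delta)=F(J+\Delta)-F(J)-\tfrac12C(J):\Delta .$$

It is nonnegative, by convexity.

**Proposition 5.** *Assume $\lambda_*(\beta)>2$. There are $\kappa\in(0,1)$ and $K$, depending only on $\beta$, such that w.h.p.*

$$\mathcal R_J(\Delta)\le K\big(\|\Delta\|_F^2+\sqrt N\big)\quad\text{for all symmetric }\Delta\text{ with }\|\Delta\|\le\kappa/2.$$

*Proof.* We use Section III B with $M=M_0$, and write $T=T_J$. Put $Z_m=\int e^{V_m}d\pi_m$. Appendix C shows that, for $q_0>0$ small enough,

$$\mathbb EZ_m=1,\qquad\mathbb EZ_m^{-t}\le e^{Kt^2}\qquad(t\ge1,\ q\le q_0). \tag{11}$$

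Since $Z_0=e^{F(J)}$, we may assume that $|F(J)|\le N^{1/4}$. We may also assume that $\|J\|\le3$ and $\lambda_{\max}(J)\le\beta(2+\lambda_*)/2$.

*Step 1: the TAP maximizer.* We have $\nabla^2T\preceq J-(1+\beta^2-3\beta^2q)I$ and $\lambda_*\le a$. Together with (5), this lets us fix $c,q_0\in(0,1)$ such that

$$T(m)\le-c|m|^2\ \text{ everywhere},\qquad\nabla^2T\preceq-2cI\ \text{ inside }\mathcal D=\{m\in[-1,1]^N:q\le q_0\}.$$

Let $\Psi(h)=\max_{m\in\mathcal D}[h\cdot m+T(m)]$, with maximizer $m^*=m^*(h)$. The function $\Psi$ is even, convex and nonnegative, and its gradient is $1/(2c)$-Lipschitz.

Let $\mathcal B$ be the ball $|h|\le R\sqrt N$, where $R=c\sqrt{q_0}/2$. For $h\in\mathcal B$ we have $|m^*|\le|h|/c\le\frac12\sqrt{q_0N}$. Since $\iota'$ is infinite at $\pm1$, the point $m^*$ is interior to $\mathcal D$, and $h=-\nabla T(m^*)$. Moreover,

$$h\cdot m+T(m)\le\Psi(h)-\frac c8|m-m^*|^2\qquad(h\in\mathcal B,\ m\in[-1,1]^N). \tag{12}$$

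On $\mathcal D$ this follows from strong concavity. Outside $\mathcal D$, the left side is at most $-c|m|^2/2$, and $|m-m^*|\le2|m|$.

The equation $h=-\nabla T(m^*)$ gives $|\operatorname{artanh}m^*|^2\le KN$. By Hadamard's inequality and $\cosh^2t\le e^{t^2}$,

$$\det\big(-\nabla^2T(m^*)\big)\le K^N\prod_i\big(1-(m^*_i)^2\big)^{-1}\le e^{KN}.$$

Changing variables, we find for every $\psi\ge0$ that

$$\int_{\mathcal B}\psi(m^*(h))\,dh\le e^{KN}\int_{\mathcal D}\psi(m)\,dm. \tag{13}$$

*Step 2: the TAP formula for most fields.* We claim that w.h.p.

$$\int_{\mathcal B}e^{n|F(J,h)-\Psi(h)|}dh\le e^{KN}. \tag{14}$$

Center (7) at $m^*$. The field $h$ cancels the linear term, so $F(J,h)\ge\Psi(h)+\ln Z_{m^*}$. By (11) and Markov's inequality, $\int_{\mathcal D}Z_m^{-n}dm\le e^{KN}$ w.h.p. With (13), this bounds the integral of $e^{n(\Psi-F)}$.

For the other sign, apply Lemma 1 with $m^0=m^*$ and $L=8/c$. Then use Lemma 3, (12) and (10). This gives

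$$e^{n(F(J,h)-\Psi(h))}\le e^{KN}\sum_{m'\in\mathcal M}Y_{m'}\,e^{-cn|m'-m^*(h)|^2/32}.$$

By (13), the integral of the right side over $\mathcal B$ is at most $e^{KN}n^{-N/2}\sum_{m'}Y_{m'}$. By Lemma 2, $\sum_{m'}Y_{m'}\le e^{KN}s^{-N}$ w.h.p. Since $ns^2\ge M_0^{-5}$, this proves (14).

*Step 3: Gaussian averaging.* Put $B=\kappa I+\Delta$, so that $\frac\kappa2I\preceq B\preceq\frac{3\kappa}2I$. Let $\mathbb E_B$ denote the average over $h\sim\mathcal N(0,B)$. Since $|\sigma|^2=N$,

$$e^{F(J+\Delta)+\kappa N/2}=\mathbb E_B\,e^{F(J,h)}.$$

We compare this with $e^{\widetilde F(\Delta)}:=\mathbb E_B\,e^{\Psi(h)}$. Both $F(J,h)$ and $\Psi(h)$ lie between $-\sqrt N$ and $\sqrt N+\sqrt N|h|$. For the lower bound, note that $F(J,h)\ge F(J)$ by symmetry.

Outside $\mathcal B$ we have $\sqrt N|h|\le|h|^2/R$. Also $\mathbb E_Be^{|h|^2/(6\kappa)}\le2^{N/2}$. So we can fix $\kappa\le2c/3$ small enough that

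$$\mathbb E_B\big[e^{\sqrt N|h|};\,h\notin\mathcal B\big]\le2^{N/2}e^{-(\frac1{6\kappa}-\frac1R)R^2N}\le1.$$

By (14), the part of $\mathcal B$ where $|F-\Psi|>K_1\sqrt N$ has volume at most $e^{(K-K_1)N}$. The density of $h$ is at most $(\pi\kappa)^{-N/2}$. For large $K_1$, this part therefore contributes at most $1$ to either average. Both averages are at least $e^{-\sqrt N}$. Hence, simultaneously for all $\Delta$ under consideration,

$$\big|F(J+\Delta)+\kappa N/2-\widetilde F(\Delta)\big|\le K\sqrt N. \tag{15}$$

*Step 4: smoothness of $\widetilde F$.* Now let $B=\kappa I+t\Delta$ with $|t|\le1$. The probability density proportional to $\exp(\Psi(h)-\frac12h\cdot B^{-1}h)$ is even and $1/(3\kappa)$-strongly log-concave. It therefore has Poincaré constant at most $3\kappa$, and its second moment matrix is at most $3\kappa I$. Differentiating twice and dropping a nonpositive term, we get

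$$\frac{d^2}{dt^2}\widetilde F(t\Delta)\le\frac12\operatorname{Tr}\big[(B^{-1}\Delta)^2\big]+\operatorname{Var}\Big(\frac12h\cdot B^{-1}\Delta B^{-1}h\Big)\le K\|\Delta\|_F^2 .$$

Finally,

$$\mathcal R_J(\Delta)\le\mathcal R_J(\Delta)+\mathcal R_J(-\Delta)=F(J+\Delta)+F(J-\Delta)-2F(J),$$

and (15) completes the proof. ∎

### D. The upper bound below the curve

We now remove the restriction on $\|\Delta\|$ and reduce the additive error.

**Proposition 6.** *Let $2<\lambda<\lambda_*$ and $\epsilon>0$. There are a constant $K$ and sets $\mathcal T_N$ of symmetric matrices, with $\mathbb P(J\in\mathcal T_N)\to1$, such that*

$$\mathcal R_{J_0}(\Delta)\le K\|\Delta\|_F^2+\epsilon\sqrt N\quad\text{whenever }J_0\in\mathcal T_N\text{ and }\lambda_{\max}(J_0+\Delta)\le\beta\lambda.$$

*Proof.* Let $\theta>0$ be small. The constants $K$ in this proof do not depend on $\theta$. Let $\mathcal T_N$ consist of the matrices $J_0$ that satisfy the conclusions of Proposition 4 with $L=1/\theta$ and of Proposition 5, together with

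$$\|J_0\|\le3,\qquad|F(J_0)|\le\theta\sqrt N,\qquad\|C_0\|\le K,\quad\text{where }C_0=C(J_0).$$

By (2) and (11), $\mathbb P(J\in\mathcal T_N)\to1$.

Apply Lemma 1 to $J_0+\Delta$, with $h=m^0=0$ and $L=1/\theta$. It gives a measure $\rho$ with mean $m$. Write $C_\rho=\int\sigma\sigma^{\mathsf T}d\rho$ and $H=H(\rho|\mu_{J_0})$. By (6),

$$\mathcal R_{J_0}(\Delta)\le-H+\tfrac12\Delta:(C_\rho-C_0)+\tfrac\theta2|m|^2. \tag{16}$$

Split $\Delta=\Delta_1+\Delta_2$ spectrally, where $\Delta_1$ carries the eigenvalues of modulus at most $\theta\kappa/2$. The entropy inequality and Proposition 5 give

$$\tfrac12\Delta_1:(C_\rho-C_0)\le\theta H+\theta\,\mathcal R_{J_0}(\Delta_1/\theta)\le\theta H+K\theta^{-1}\|\Delta\|_F^2+K\theta\sqrt N.$$

For the other part, $\|\Delta_2\|_1\le2\|\Delta\|_F^2/(\theta\kappa)$ and $0\preceq C_\rho-mm^{\mathsf T}\preceq\theta^{-1}I$. Hence

$$\tfrac12\Delta_2:(C_\rho-C_0)\le\tfrac12m\cdot\Delta m+\theta|m|^2+K\theta^{-2}\|\Delta\|_F^2.$$

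Proposition 4, identity (6) and the bound $|T_{J_0}(m)|\le K|m|^2$ give

$$-(1-\theta)H\le T_{J_0}(m)+K\theta\big(|m|^2+\sqrt N\big).$$

Inserting these three estimates in (16), we obtain

$$\mathcal R_{J_0}(\Delta)\le T_{J_0+\Delta}(m)+K\theta\big(|m|^2+\sqrt N\big)+K\theta^{-2}\|\Delta\|_F^2.$$

By (5), the first term absorbs $K\theta|m|^2$ when $\theta$ is small. We also take $K\theta\le\epsilon$. ∎

**Proof of part (b).** First let $\lambda_1$ refer to $W$. Choose $\lambda'\in(\lambda,\lambda_*)$ and put $t=\beta(\lambda'-\lambda)$. Take $\mathcal T_N$ from Proposition 6 at $\lambda'$. By (2), we may shrink it so that $\chi(J_0)=\chi_0+o(1)$ on $\mathcal T_N$, keeping its probability above $1/2$.

Let $r>0$. By Gaussian isoperimetry, outside an event of probability $e^{-Nr/(4\beta^2)}$ we can write $J=J_0+\Delta$ with $J_0\in\mathcal T_N$ and $\|\Delta\|_F^2\le r$. Suppose in addition that $\lambda_{\max}(J)\le\beta\lambda$. Every symmetric $D$ with $\|D\|_F\le t$ then satisfies $\lambda_{\max}(J+D)\le\beta\lambda'$. Convexity and Proposition 6 give

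$$\tfrac12\big(C(J)-C_0\big):D\le\mathcal R_{J_0}(\Delta+D)-\mathcal R_{J_0}(\Delta)\le2K(r+t^2)+\epsilon\sqrt N.$$

Maximize over $D$ and recall that $\sqrt\chi=\|C\|_F/\sqrt N$. This yields

$$\big|\sqrt\chi-\sqrt{\chi_0}\big|\le\frac{4Kr}{t\sqrt N}+\frac{2\epsilon}t+o(1).$$

Given $\gamma>0$, take $\epsilon=\gamma t/8$. For $w\ge\gamma$, take $r=wt\sqrt N/(8K)$. For large $N$ and all $w\ge\gamma$, we obtain

$$\mathbb P\big(|\sqrt\chi-\sqrt{\chi_0}|\ge w,\ \lambda_1\le\lambda\big)\le\exp(-cN^{3/2}w).$$

Both claims in (b) follow, since $\sqrt x-\sqrt{\chi_0}\ge c\sqrt x$ for $x\ge\chi_0+\varepsilon$.

Now let $\lambda_1$ refer to $X$. The diagonal matrix $W-X$ is independent of $X$, and its norm is at most $\lambda'-\lambda$ with probability at least $1/2$. So each probability for $X$ at level $\lambda$ is at most twice the corresponding probability for $W$ at level $\lambda'$. ∎

## IV. CONSTRUCTION OF THE RARE SAMPLES

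### A. A change of measure

Let $G$ be a copy of $\beta W$, and let $\Pi$ be an orthogonal projection of rank $k$. Split $G$ into the independent parts

$$G^\perp=(I-\Pi)G(I-\Pi),\qquad G^\parallel=G-G^\perp .$$

For a deterministic symmetric $Q=\Pi Q\Pi$ and $0<\eta<1$, consider

$$J'=Q+G^\perp+\eta G^\parallel .$$

At most $kN$ Gaussian coordinates have been rescaled. The relative entropy of the law of $J'$ with respect to that of $\beta W$ is therefore at most

$$\mathcal H=kN\ln\frac1\eta+\frac{N\|Q\|_F^2}{4\beta^2}. \tag{17}$$

By the data processing inequality, an event of probability at least $1/2$ for $J'$ has probability at least $\frac14e^{-2\mathcal H}$ for $\beta W$.

W.h.p. we have $\|G\|\le2\beta+o(1)$. Then $\|G^\parallel\|\le5$, and

$$\lambda_{\max}(J')\le\max\{\lambda_{\max}(Q),2\beta\}+5\eta+o(1). \tag{18}$$

The diagonal entries of $J'-Q$ are centered Gaussians of variance at most $2\beta^2/N$. If $\max_i|Q_{ii}|\to0$, the bound (18) therefore remains true after the diagonal of $J'$ is deleted.

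### B. A decoupled droplet: proof of part (c)

Let $S$ be a set of $k$ sites, with $\sqrt N\le k\le N$. Let $\Pi$ project onto these coordinates, and put $e=\mathbf 1_S/\sqrt k$.

- If $\lambda_1$ refers to $X$, fix $b\in(1,\beta\lambda)$ and take $Q=b\,ee^{\mathsf T}$.
- If $\lambda_1$ refers to $W$, take $b=2$ and $Q=b(ee^{\mathsf T}-\Pi)$. The diagonal term $-b\Pi$ does not affect the Gibbs measure.

In both cases, for small fixed $\eta$, (18) gives $\lambda_1\le\lambda$ w.h.p., and (17) is at most $KkN$.

Write $y=k^{-1}\sum_{i\in S}\sigma_i$. The marginal of $\mu_{J'}$ on $S$ is proportional to $e^{bky^2/2}\omega(\sigma_S)$, where

$$\omega(\sigma_S)=\big\langle e^{\frac\eta2\sigma\cdot G^\parallel\sigma}\big\rangle_{S^c}.$$

The bracket is the Gibbs average of the spins outside $S$, with couplings $G^\perp$.

Jensen's inequality and spin-flip symmetry give $\omega\ge e^{-2\eta k}$ for all $\sigma_S$, w.h.p. On the other hand, $\frac12\sigma\cdot G^\parallel\sigma$ has variance at most $\beta^2k$, so $\mathbb E\omega\le e^{\eta^2k/2}$. Hence $\int\omega\,du\le e^{2\eta k}$ w.h.p.

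Since $b>1$, the Curie–Weiss free energy $p=\max_y[by^2/2-\iota(y)]$ is positive. For $y_0>0$, the bounds on $\omega$ give

$$\mu_{J'}(|y|\le y_0)\le\exp\big[k\big(by_0^2/2+4\eta-p+o(1)\big)\big].$$

This tends to zero for small fixed $y_0$ and $\eta$, uniformly in $k$. Consequently

$$e\cdot Ce=k\langle y^2\rangle\ge\frac{ky_0^2}2,\qquad\chi\ge\frac{(e\cdot Ce)^2}N\ge\frac{y_0^4k^2}{4N}.$$

Choose $k=\lceil2y_0^{-2}\sqrt{xN}\rceil$, which is admissible for $1\le x\le cN$. Then $\chi\ge x$ w.h.p., and $\mathcal H\le KN^{3/2}\sqrt x$. ∎

### C. A flat mode: proof of part (a)

Choose $\lambda'$ with $\max(2,\lambda_*)<\lambda'<\lambda$. Take

$$e=\mathbf 1/\sqrt N,\qquad\Pi=ee^{\mathsf T},\qquad Q=\beta\lambda'\,\Pi .$$

For small fixed $\eta$ we have $\lambda_1\le\lambda$ w.h.p., and (17) is at most $KN$. By (4), there is $q\in(0,1)$ with

$$p:=\frac{\beta\lambda'q}2-\iota(\sqrt q)-\frac{\beta^2}4(2q-q^2)>0.$$

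Consider a nonempty slice $\sum_i\sigma_i=Ny_N$, with $y_N\to\sqrt q$. Its $u$-measure is $e^{-N\iota(\sqrt q)+o(N)}$. On the slice, $\tau=\sigma-y_N\mathbf 1$ equals $(I-\Pi)\sigma$, and $|\tau|^2=N(1-y_N^2)$.

Let $Z$ be the average of $e^{\frac12\tau\cdot G\tau}$ over the slice. Then $\mathbb EZ=e^{\beta^2N(1-y_N^2)^2/4}$. The uniform measure on the slice is at most $(N+1)\pi_{y_N\mathbf 1}$. Applying (8) to one of two replicas, we get

$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}=\operatorname*{avg}_{\tau,\tau'}\,e^{\beta^2(\tau\cdot\tau')^2/(2N)}\le\frac{N+1}{\sqrt{1-\beta^2}}.$$

By the Paley–Zygmund inequality, $\mathbb P(Z\ge\mathbb EZ/2)\ge c/N$. The function $\ln Z$ is $\sqrt N$-Lipschitz in the standard Gaussian coordinates. Concentration therefore improves this to $\ln Z\ge\ln\mathbb EZ-o(N)$ w.h.p. It follows that

$$F(Q+G^\perp)\ge pN-o(N)\quad\text{w.h.p.}$$

The configurations with $|\sum_i\sigma_i|\le y_0N$ contribute at most $e^{\beta\lambda'y_0^2N/2}$ to $\mathbb Ee^{F(Q+G^\perp)}$. By Markov's inequality, their Gibbs weight is at most $e^{-pN/2}$ w.h.p. when $y_0$ is small. Adding $\eta G^\parallel$ multiplies Gibbs probabilities by at most $e^{5\eta N}$. For $\eta<p/10$ we conclude, as in Section IV B, that $\chi\ge y_0^4N/4$ w.h.p. The change of measure now gives (a). ∎

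## V. CONCLUSIONS

We have determined when the spectral formula of [1] holds outside superexponentially rare samples of the paramagnetic SK model. If the spectrum is kept below a fixed $\lambda\in(2,a)$, it does so for $\lambda<\lambda_*(\beta)$ and fails to do so for $\lambda>\lambda_*(\beta)$. The curve $\lambda_*$ leaves the pole at $\beta=1/\sqrt3$ and reaches the edge of the semicircle at $\beta_2\approx0.78$. Beyond $\beta_2$, no bound $\lambda_1\le\lambda$ with $\lambda>2$ excludes macroscopic order at exponential cost.

Below the curve, and under the proviso in part (c), the upper tail of the susceptibility has speed $N^{3/2}$ and a stretched exponential shape. A Coulomb gas at speed $N^2$ cannot describe it.

We have not determined the constant in front of $N^{3/2}\sqrt x$, nor the behaviour at $\lambda=\lambda_*$. For the zero-diagonal matrix with $2<\lambda\le1/\beta$, a range that exists only for $\beta<1/2$, we have the upper bound alone.

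## APPENDIX A: GRAM MATRIX OF SUB-GAUSSIAN REPLICAS

Let $\rho$ be $L$-sub-Gaussian with mean $m$, let $n=o(N)$, and fix $\delta>0$. We show that

$$\rho^{\otimes n}\big(\|\Gamma-(1-q)I\|>\delta/2\big)\le e^{-cN}$$

for large $N$, where $c$ depends only on $L$ and $\delta$. This is the usual decoupling argument [19].

On the diagonal, $\Gamma_{\ell\ell}-(1-q)=-2m\cdot\tau^\ell/N$. Its modulus exceeds $\delta/4$ with probability at most $2e^{-cN}$.

For the off-diagonal part, fix a unit vector $w\in\mathbb R^n$. For $U\subset\{1,\dots,n\}$, put $\xi_U=\sum_{\ell\in U}w_\ell\tau^\ell$. The sum $\sum_{\ell\ne\ell'}w_\ell w_{\ell'}\tau^\ell\cdot\tau^{\ell'}$ is four times the average of $\xi_U\cdot\xi_{U^c}$ over all $U$. The vectors $\xi_U$ and $\xi_{U^c}$ are independent, centered and $L$-sub-Gaussian. By (8),

$$\mathbb E\,e^{t\,\xi_U\cdot\xi_{U^c}}\le\mathbb E\,e^{Lt^2|\xi_{U^c}|^2/2}\le(1-L^2t^2)^{-N/2},\qquad|t|<1/L.$$

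Jensen's inequality and a Chernoff bound with small $|t|$ show that the modulus of the sum exceeds $\delta N/8$ with probability at most $2e^{-cN}$. A union bound over a $\frac14$-net of the unit sphere, of size $9^n=e^{o(N)}$, completes the proof.

## APPENDIX B: THE COMPENSATING LINEAR STATISTIC

Put $z=1+\beta^2$ and fix $z'\in(2\beta,z)$. Choose $f\in C_c^\infty(\mathbb R)$ with $f(t)=-\frac12\ln(z-t)$ on $[-3,z']$. This is the statistic that governs the free energy fluctuations of the spherical model [18]. We prove (9) for $\phi(g)=\Phi(J+\beta^2\Pi)$.

*Variance.* We use the central limit theorem for GOE linear statistics [20]. It states that, for $f\in C_c^\infty$ with $f(2\beta\cos\vartheta)=\sum_jf_j\cos j\vartheta$, the centered trace $\Phi(J)$ converges in law to a Gaussian of variance $\frac12\sum_jjf_j^2$. Here $f_j=\beta^j/j$, so this variance equals $v$. By Gaussian concentration, also $\operatorname{Var}\Phi(J)\to v$.

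The gradient of $\operatorname{Tr}f(A)$ is $f'(A)$, and $\|f'(A)-f'(A')\|_F\le\|f''\|_\infty\|A-A'\|_F$. Hence $\phi-\Phi(J)$ has gradient $O(\sqrt{n/N})$ as a function of $g$. The Poincaré inequality gives $\operatorname{Var}\phi\to v$. The same facts show that $|\nabla\phi|\le L_1=O(1)$ and that $\nabla\phi$ is Lipschitz with constant $L_2=O(1/N)$.

*Mean.* Let $\mathfrak g(\zeta)=(\zeta-\sqrt{\zeta^2-4\beta^2})/(2\beta^2)$ for $\zeta>2\beta$. Then

$$\|\Pi(\zeta-J)^{-1}\Pi-\mathfrak g(\zeta)\Pi\|\to0\quad\text{in probability}.$$

To see this, condition on the eigenvalues, use concentration on the sphere for each fixed unit vector, and take a union bound over a net of size $9^n$.

Since $\beta^2\mathfrak g(z')\le\beta<1$, the spectra of both $J$ and $J+\beta^2\Pi$ lie in $[-3,z']$ w.h.p. Since $\mathfrak g(z)=1$, we then have

$$\phi-\Phi(J)=-\tfrac12\ln\det\big(I-\beta^2\Pi(z-J)^{-1}\Pi\big)=nv+o(n)\quad\text{w.h.p.}$$

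The left side is always $O(n)$, so $\mathbb E\phi=nv+o(n)$.

*Laplace transform.* We use the kernel of Nourdin and Viens [21],

$$\Theta(g)=\int_0^1\nabla\phi(g)\cdot\mathbb E_{g'}\nabla\phi\big(rg+\sqrt{1-r^2}\,g'\big)\,dr,$$

where $g'$ is an independent copy of $g$. This function is $2L_1L_2$-Lipschitz. Let $\Lambda(t)=\ln\mathbb Ee^{t(\phi-\mathbb E\phi)}$, and let $\mathbb E_t$ refer to the Gaussian law tilted by $e^{t\phi}$. The Gaussian covariance identity gives

$$\mathbb E\Theta=\operatorname{Var}\phi,\qquad\Lambda'(t)=t\,\mathbb E_t\Theta .$$

By the logarithmic Sobolev inequality, the tilted law has relative entropy at most $t^2L_1^2/2$. The transport inequality then gives $|\mathbb E_t\Theta-\mathbb E\Theta|\le2|t|L_1^2L_2$. Thus

$$\Lambda(-n)\le\tfrac12n^2\operatorname{Var}\phi+O(n^3/N).$$

Adding $-n\,\mathbb E\phi=-vn^2+o(n^2)$ proves (9).

## APPENDIX C: NEGATIVE MOMENTS OF THE RECENTERED PARTITION FUNCTION

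We prove (11) by Talagrand's argument for the lower tail of the partition function [6]. Clearly $\mathbb EZ_m=1$. Choose $q_0$ with $\beta(1+\sqrt{q_0})<1$. For $q\le q_0$ we have $|\tau|\le\sqrt N(1+\sqrt{q_0})$.

Put $\zeta=\beta^2(\tau\cdot\tau')^2/(2N)$. By (8), $\int e^{(1+\epsilon)\zeta}d\pi_m^{\otimes2}\le K$ for some $\epsilon>0$, uniformly in $m$. With gradients taken in $g$, it follows that

$$\mathbb EZ_m^2=\int e^\zeta\,d\pi_m^{\otimes2}\le K,\qquad\mathbb E\big[Z_m^2|\nabla\ln Z_m|^2\big]=\int\zeta e^\zeta\,d\pi_m^{\otimes2}\le K.$$

By the Paley–Zygmund and Markov inequalities, there is a set $\mathcal A$ of Gaussian measure at least $c$ on which $Z_m\ge1/2$ and $|\nabla\ln Z_m|\le K$. Since $\ln Z_m$ is convex in $g$,

$$\ln Z_m(g)\ge-\ln2-K\operatorname{dist}(g,\mathcal A).$$

The distance is $1$-Lipschitz and has bounded mean. Gaussian concentration gives $\mathbb EZ_m^{-t}\le e^{Kt^2}$ for $t\ge1$.
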